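\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\LARGE\bfseries Refundable Deposits Beyond Nash Threats in Finitely Repeated Games\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Voluntary refundable deposits are known to sustain, in a long finitely repeated game, any play that Nash reversion supports with a positive margin in the infinitely repeated game. We show that, in the same model, the Nash threat can be replaced by the mixed minmax once the discount factor passes an explicit threshold that depends only on the stage-game. No lower threat is possible, and no dimensionality condition is needed. For plays whose continuation values have bounded oscillation, the horizon required is of order one over the per-period margin, uniformly in the discount factor, and this order is optimal. For games with a strictly individually rational feasible payoff we obtain a folk theorem whose rate of convergence is optimal in the worst case. At every discount factor, arbitrarily small deposits implement, over long horizons, any penal code with a positive margin, which contains the Nash-threat theorem as a special case.
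\end{abstract}

\noindent\textbf{Keywords:} Game theory; Repeated games; Deposits; Folk theorem; Subgame perfect equilibrium

\section{Introduction}

What can be sustained in a repeated game depends on how hard a deviator can be punished. Reversion to a stage-game equilibrium is always credible \citep{friedman}, but it may be mild, and it is no punishment at all for a player who likes that equilibrium. With an infinite horizon, harsher threats are made credible by punishing those who fail to carry them out \citep{fm86,abreu}. With a finite horizon this chain of threats must end. The finite-horizon folk theorems therefore rely on a multiplicity of stage-game equilibrium payoffs, together with a dimensionality condition \citep{bk,gossner,smith}.

Money held by a third party can stand in for the missing future. \citet{el} show that forfeitable bonds support collusion over a finite horizon, \citet{deng} studies security deposits in the prisoner's dilemma, and \citet{matsushima} obtains efficiency from side-payment contracts with limited liability. Terminal payoffs as a tool for repeated games appear in \citet{kandori}.

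The closest work, and our starting point, is \citet{source}. Their players decide in each period whether to pay a scheduled deposit. Deposits earn no interest, and nobody is refunded more than they have paid. Theorem~3 of that paper fixes the discount factor $\delta$ and a sequence of action profiles that Nash threats support with a uniform positive margin. It shows that the sequence is subgame perfect play of the game with deposits at every long enough horizon. The authors also observe, in a public goods example, that deposits can support punishments gentler than Nash reversion. Harsher punishments meet an obstacle. Early in the game the punishers have nothing at stake, and the deviator can refuse ever to deposit.

We overcome this obstacle without changing the model. Our main result replaces the Nash threat by the mixed minmax, provided $\delta$ passes an explicit threshold that depends on the stage-game and not on the target. The same inequality without the margin is necessary at every discount factor. Above the threshold and up to the margin, therefore, the sequences that deposits sustain at all long horizons are exactly the Nash equilibrium plays of the infinitely repeated game. In some games these include plays that are not subgame perfect even with an infinite horizon.

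The result also shortens the horizon. If $\mu$ is the margin per period, the threshold constructed by \citet{source} is at least $4\delta/((1-\delta)\mu^2)$ in our units. Ours is of order $(n+\Omega)/\mu$, where $n$ is the number of players and $\Omega$ is the oscillation of the target's continuation values. This oscillation is zero for a stationary target and never exceeds $\delta/(1-\delta)$. We show that the order $1/\mu$ cannot be improved. When some feasible payoff is strictly individually rational, we also identify the limit set of equilibrium payoffs and show that it is approached at rate $(1-\delta)+1/T$, where $T$ is the horizon.

A second theorem holds at every discount factor and uses arbitrarily small deposits. It implements any penal code with a positive margin, pure or mixed, and contains the existence theorem of \citet{source}. If a public randomisation device is added, it recovers in the limit the whole equilibrium payoff set of the infinitely repeated game. This holds outside countably many discount factors, provided each player has at least two equilibrium payoffs.

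Several ingredients are borrowed. The recursive method is that of \citet{aps}, and adjusting continuation payoffs to make randomising punishers indifferent goes back to \citet{fm86}. Letting a deviator buy their way back with a payment is standard in infinitely repeated games with money \citep{levin,gk}. \citet{fm90} give conditions under which Nash and perfect payoffs of an infinitely repeated game coincide at a fixed discount factor. What we add rests on the simultaneity of deposits. If everyone is asked to pay at once, a unilateral refusal leaves only one player without collateral. The others can then be made to punish that player, who needs no collateral to play a best reply.

Section~\ref{sec:model} sets out the model and three tools. Section~\ref{sec:main} proves the two theorems and their consequences for payoffs, and Section~\ref{sec:optimal} gives the converse bounds. Section~\ref{sec:examples} contains three examples, which separate our results from the Nash-threat theorem and establish the remaining optimality claims. Section~\ref{sec:conclusion} concludes.

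\section{Environment and mechanism}\label{sec:model}

\subsection{The stage-game}

The stage-game $G$ has a set $N$ of $n\ge2$ players, finite action sets $A^i$ and payoffs $r^i:A\to\mathbb{R}$, where $A=\prod_iA^i$. Payoffs extend multilinearly to $\Delta=\prod_i\Delta(A^i)$. For $\alpha\in\Delta$, the best-reply payoff, the gain from deviating and the minmax value are
\[
c^i(\alpha):=\max_{a^i\in A^i}r^i(a^i,\alpha^{-i}),\qquad g^i(\alpha):=c^i(\alpha)-r^i(\alpha),\qquad m^i:=\min_{\alpha\in\Delta}c^i(\alpha).
\]
Let $r^{i,\mathrm{NE}}\ge m^i$ be the lowest payoff of player $i$ in a Nash equilibrium of $G$.

We assume that no $r^i$ is constant, as otherwise no play has a positive margin over either threat. A positive affine change of a player's payoffs, with their deposits and refunds rescaled accordingly, does not affect incentives. We therefore normalise
\[
m^i=0,\qquad \max_{a\in A}r^i(a)-\min_{a\in A}r^i(a)=1 .
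\]
Thus $|r^i|\le1$, and money is measured in units of the player's payoff range. Let $F$ be the convex hull of $r(A)$ and put
\[
\eta:=\max_{u\in F}\min_{i\in N}u^i\in[0,1],
\]
with the maximum attained at $u_*$. Some feasible payoff is strictly individually rational exactly when $\eta>0$.

Inequalities between vectors are coordinatewise, $[y,z]$ is the box of vectors between $y$ and $z$, and $e_k$ is the $k$th unit vector. A scalar used as a vector has that value in every coordinate.

\subsection{The augmented finitely repeated game}

We use the game $G^T_\delta(d,w)$ of \citet{source}. A deposit scheme $d=(d^i_t)$ of non-negative numbers and a refund rule $w$ are fixed in advance. In each period $t=1,\dots,T$ the players choose actions simultaneously and observe the profile $a_t$. They then decide simultaneously whether to pay $d^i_t$, and these decisions $p^i_t\in\{0,1\}$ are observed too. Actions may be randomised, with only their realisations observed. Deposit decisions are pure. A terminal history $h_T$ gives player $i$
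\[
U^i(h_T)=\sum_{t=1}^T\delta^{t-1}\big(r^i(a_t)-p^i_td^i_t\big)+\delta^{T-1}w^i(h_T),
\]
where $\delta\in(0,1)$. Every refund rule is required to satisfy
\begin{equation}\label{eq:feas}
0\le w^i(h_T)\le\sum_{t=1}^Tp^i_td^i_t .
\end{equation}
A player's \emph{stake} is the total they have paid so far. \emph{Equilibrium} means subgame perfect equilibrium, including in subgames that start at a deposit stage. There is no public randomisation except in Corollary~\ref{cor:device}.

A sequence $\ba=(a_1,a_2,\dots)\in A^{\mathbb N}$ is \emph{implementable at horizon $T$} if, for some $d$ and $w$, the game $G^T_\delta(d,w)$ has an equilibrium in which $a_1,\dots,a_T$ is played with probability one. We write
\[
\Lambda:=\frac{\delta}{1-\delta},\qquad S_k:=\delta+\dots+\delta^k=\Lambda(1-\delta^k).
\]
Bernoulli's inequality $\delta^{-k}\ge1+k/\Lambda$ gives, for $k\ge1$,
\begin{equation}\label{eq:S}
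S_k\ge(1/\Lambda+1/k)^{-1}.
\end{equation}

\subsection{The infinite-horizon benchmark}

Let $G^\infty_\delta$ be the infinitely repeated game without deposits. A sequence $\ba$ has \emph{margin $\varepsilon$ over} a vector $\theta$ if
\begin{equation}\label{eq:margin}
\sum_{\tau>t}\delta^{\tau-t}\big(r^i(a_\tau)-\theta^i\big)\ge g^i(a_t)+\varepsilon\qquad\text{for all }i\in N,\ t\ge1 .
\end{equation}
The class $\mathcal A^*$ of \citet{source} consists of the sequences with a positive margin over $r^{\mathrm{NE}}=(r^{i,\mathrm{NE}})_i$. We are interested in margins over the minmax, that is, in $\theta=0$. With $\theta=0$ and $\varepsilon=0$, condition \eqref{eq:margin} says that $\ba$ is the play of a Nash equilibrium of $G^\infty_\delta$. The continuation values of $\ba$ and their oscillation are
\[
W_t:=\sum_{\tau>t}\delta^{\tau-t}r(a_\tau),\qquad \Omega:=\max_{i\in N}\sup_{t,t'\ge1}\big(W^i_{t'}-W^i_t\big)\le\Lambda .
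\]

\subsection{Continuation payoffs and balanced sequences}

Fix $T$ and $d$, and let $s\ge0$ be a vector of stakes. Let $\cX_t(s)$ be the set of equilibrium payoffs, in date-$t$ units, of the game that starts just after the deposit stage of date $t$. Here the refund rule ranges over all rules that return to each player $i$ between zero and $s^i$ plus their payments in that game. Define $\cY_t(s)$ likewise for the game that starts just before this deposit stage. Both sets increase with $s$, and $\cX_T(s)=[0,s]$. The set $\cX_0(0)$ refers to the whole game.

Since $w$ may depend on the entire history, refund rules and equilibria can be chosen separately in disjoint subgames and then pasted together. One choice is always available: repeat a stage-game equilibrium, with no payments and no refunds. We call this a \emph{fallback}, and use it whenever we do not specify a continuation, as after simultaneous deviations. Equilibria are verified by the one-shot deviation principle.

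The first lemma handles a deposit stage.

\begin{lemma}\label{lem:deposit}
Let $p\in\{0,1\}^N$, let $x^j:=p^jd^j_t$, and let $X\in\cX_t(s+x)$. Suppose that for each $k$ with $p^k=1$ some element of $\cX_t(s+x-x^ke_k)$ gives $k$ at most $X^k-x^k$. Then $X-x\in\cY_t(s)$. In particular $\cX_t(s)\subseteq\cY_t(s)$.
\end{lemma}

\begin{proof}
Prescribe $p$ and continue with $X$. If $k$ alone withholds a payment, continue with the element given by the hypothesis. If a player makes an unrequested payment, continue with $X$ anyway, so that the payment is lost. Neither deviation is profitable.
\end{proof}

The second lemma enforces arbitrary actions through later charges. Write $\underline r^j(\alpha)$ for the minimum of $r^j(a^j,\alpha^{-j})$ over the support of $\alpha^j$. For a pure profile this is $r^j(\alpha)$.

\begin{lemma}\label{lem:charge}
Let $t<t'\le T$, let $\alpha_{t+1},\dots,\alpha_{t'}\in\Delta$, and put
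$\Gamma:=\sum_{\tau=t+1}^{t'}\delta^{\tau-t'}\big(c(\alpha_\tau)-\underline r(\alpha_\tau)\big)$.
If $[Z-\Gamma,Z]\subseteq\cY_{t'}(s)$, then
\[
\sum_{\tau=t+1}^{t'}\delta^{\tau-t}\underline r(\alpha_\tau)+\delta^{t'-t}Z\in\cX_t(s).
\]
\end{lemma}

\begin{proof}
Prescribe $\alpha_\tau$ at date $\tau$ whatever the history. Before date $t'$, request no payments and ignore any that are made. From the deposit stage of date $t'$, continue with the vector $Y\in[Z-\Gamma,Z]$ given by
\[
Y^j=Z^j-\sum_{\tau=t+1}^{t'}\delta^{\tau-t'}\big(r^j(a^j_\tau,\alpha^{-j}_\tau)-\underline r^j(\alpha_\tau)\big)^+ .
\]
The action $a^j_\tau$ then affects the expected payoff of $j$ only through $\min\{r^j(a^j_\tau,\alpha^{-j}_\tau),\underline r^j(\alpha_\tau)\}$. Every action in the support of $\alpha^j_\tau$ attains the maximum $\underline r^j(\alpha_\tau)$ of this expression.
\end{proof}

The third lemma replaces public randomisation by a deterministic sequence, in the manner of \citet{sorin} and \citet{fm91}. Its first part is the familiar greedy bound for the chairman assignment problem \citep[see][]{tijdeman}.

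\begin{lemma}\label{lem:balance}
For each $u\in F$ there is a sequence $z_1,z_2,\dots$ in $A$ such that the vectors
\[
R(h,\ell):=\sum_{k=1}^{\ell}\delta^k\big(r(z_{h+k})-u\big),\qquad h,\ell\ge0,
\]
lie in $[-2n,2n]$. Moreover, for each $i$ and $\ell$ there is an $h$ with $R^i(h,\ell)\ge0$.
\end{lemma}

\begin{proof}
Write $u=\sum_l\lambda_lr(a(l))$ as a convex combination of at most $n+1$ terms. The deficit of $l$ after $k$ steps is $k\lambda_l$ minus the number of times $a(l)$ has been used. At each step use an index that maximises its deficit plus $\lambda_l$. These numbers sum to one, so the maximum is positive, and by induction every deficit exceeds $-1$. The deficits sum to zero, so their positive and negative parts have the same total, which is at most $n$. As payoffs have range one, every initial sum of $r^j(z_k)-u^j$ is at most $n$ in absolute value. Every sum over consecutive indices is then at most $2n$ in absolute value, and summation by parts gives the first claim.

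The same bound shows that the average of $R^i(h,\ell)$ over $0\le h<h_0$ tends to zero as $h_0\to\infty$. For fixed $\ell$ this quantity takes finitely many values, so they cannot all be negative.
\end{proof}

\section{Main result}\label{sec:main}

The mechanism uses deposits of two sizes. Put
\[
D:=2n+3 .
\]
Call $t$ a \emph{bond date} if $T-t$ is even. At bond dates the scheduled deposit is $D$ for every player, and it is requested only after a deviation. The other dates carry the small instalments paid on the equilibrium path. Our patience condition is
\begin{equation}\label{eq:patience}
\frac{\delta}{1-\delta}\,\eta\ge4D .
\end{equation}
It says that the surplus available in the stage-game covers twice the interest forgone on two bonds.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:patience}. Let $\ba$ have margin $\varepsilon>0$ over the minmax, and put
\[
\mu:=(1-\delta)\varepsilon,\qquad T^*:=\frac{12n+23+2\Omega}{\mu}.
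\]
Then $\ba$ is implementable at every horizon $T\ge T^*$. On the equilibrium path each player pays a total of $D+\Omega$ within the last $T^*$ periods, in instalments of at most $\mu$, and is refunded in full. The present-value cost to each player is at most $(D+\Omega)(\delta^{T-T^*}-\delta^T)$.
\end{theorem}

The work lies in constructing the punishments. Let $\iota:=2D/\Lambda$, so that
\begin{equation}\label{eq:iota}
(\delta+\delta^2)\iota=2D(1-\delta^2).
\end{equation}
Under \eqref{eq:patience} we have $\iota\le\eta/2$ and $\delta\ge1/2$. For a sequence $b=(b_{t+1},\dots,b_T)$ in $A$, define its continuation values net of interest,
\[
B_\tau(b):=\sum_{k=\tau+1}^T\delta^{k-\tau}\big(r(b_k)-\iota\big),\qquad t\le\tau\le T .
\]
Call $b$ \emph{solvent} if $B_\tau(b)\ge-2n$ for all these $\tau$. The next proposition shows that continuation payoffs fill a box, so that each player can be charged separately, and that a deviator can be held to exactly the minmax.

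\begin{proposition}\label{prop:box}
Assume \eqref{eq:patience}, and let $d$ be any scheme that equals $D$ at bond dates. Let $1\le t\le T$.
\begin{enumerate}
\item[(i)] If $t$ is a bond date, $s\in[0,2D]$ and $b=(b_{t+1},\dots,b_T)$ is solvent, then $[0,B_t(b)+s]\subseteq\cY_t(s)$.
\item[(ii)] Let $i\in N$ and $s\ge0$. Suppose that $s^j\ge D$ for all $j\ne i$, or that $T-t\ge L:=\lceil4D/\eta\rceil+2$. Then some $X\in\cX_t(s)$ has $X^i=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove both parts together by backward induction. They hold at $t=T$ because $[0,s]=\cX_T(s)\subseteq\cY_T(s)$. Assume (i) at a bond date $t'$.

We first prove (ii) for $t\in\{t'-1,t'-2\}$. Lemma~\ref{lem:balance}, applied to $u_*\ge\eta$ with a suitable shift $h$, gives a solvent sequence $b=(b_{t'+1},\dots,b_T)$ with
\[
B^i_{t'}(b)\ge0,\qquad B_{t'}(b)\ge\tfrac{\eta}{2}S_{T-t'}-2n .
\]
Let $Z^i=0$ and $Z^j=3$ for $j\ne i$. We claim that $[0,Z]\subseteq\cY_{t'}(s)$. Under the first hypothesis, apply (i) with stake $0$ for $i$ and $D$ for the others, and use $D-2n=3$. Under the second, $T-t'$ and $\Lambda$ are both at least $4D/\eta$, so \eqref{eq:S} gives $S_{T-t'}\ge2D/\eta$. Hence $B_{t'}(b)\ge3$, and we apply (i) with zero stakes. In both cases the claim follows by monotonicity in $s$.

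Now apply Lemma~\ref{lem:charge} with every $\alpha_\tau$ equal to a profile in which the others minmax $i$ and $i$ plays a best reply. Then $\underline r^i(\alpha_\tau)=c^i(\alpha_\tau)=0$, so $\Gamma^i=0$. Also $\Gamma^j\le1+1/\delta\le3$ for $j\ne i$. Thus $[Z-\Gamma,Z]\subseteq[0,Z]$, and the lemma gives $X\in\cX_t(s)$ with $X^i=0$.

We next prove (i) at $t=t'-2$. Take any $s$ and $b$ as in (i), and let $0\le Y\le B_t(b)+s$. Request a bond from those who have a low stake or a low promised payoff:
\[
p^j=1\iff s^j<D\ \text{ or }\ Y^j<2 .
\]
Put $X:=Y+Dp$ and $\hat s^j:=\min\{s^j+Dp^j,2D\}$. Then
\begin{equation}\label{eq:X}
2\le X\le B_t(b)+\hat s .
\end{equation}
The lower bound follows from the choice of $p$. The upper bound is immediate for a player with $s^j+Dp^j\le2D$. Any other player has $p^j=1$ and $s^j>D$, hence $Y^j<2$, and so $X^j<D+2\le2D-2n\le B^j_t(b)+\hat s^j$.

Apply Lemma~\ref{lem:charge} to the profiles $b_{t+1},b_{t+2}$, now with
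\[
Z:=\delta^{-2}\big(X-\delta r(b_{t+1})-\delta^2r(b_{t+2})\big).
\]
By \eqref{eq:X} we have $\delta^2(Z-\Gamma)=X-\delta c(b_{t+1})-\delta^2c(b_{t+2})\ge0$. By \eqref{eq:X}, \eqref{eq:iota} and $\hat s\le2D$,
\[
\delta^2Z\le\delta^2B_{t+2}(b)+\hat s-2D(1-\delta^2)\le\delta^2\big(B_{t+2}(b)+\hat s\big).
\]
So $[Z-\Gamma,Z]\subseteq\cY_{t+2}(\hat s)$ by the induction hypothesis, and $X\in\cX_t(\hat s)\subseteq\cX_t(s+Dp)$.

It remains to enforce the bonds. If player $k$ alone withholds, every other player has a stake of at least $D$. By (ii), already proved at date $t$, player $k$ can be held to $0\le Y^k$. Lemma~\ref{lem:deposit} gives $Y\in\cY_t(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K:=\lceil(D+\Omega)/\mu\rceil$ and $x:=(D+\Omega)/K\le\mu$. The vector $W_1/\Lambda$ lies in $F$ and is at least $\varepsilon/\Lambda\ge\mu$, so $\mu\le\eta\le1$. Therefore
\[
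L+2K\le\frac{6D+5+2\Omega}{\mu}=T^*\le T .
\]
Schedule $D$ at bond dates and $x$ at all other dates. Exactly $K$ of the dates $T-L-2K+1,\dots,T-L$ are not bond dates, and we call this set $I$. On the path the players follow $\ba$, pay at the dates in $I$ and at no others, and receive $D+\Omega$ at the end.

Fix $t$ and write $q:=\delta^{T-t}$. The on-path continuation payoff just before the deposit stage of date $t$ is
\[
Y_t=W_t-qW_T-x\sum_{\tau\in I,\ \tau\ge t}\delta^{\tau-t}+q(D+\Omega).
\]
All dates in $I$ precede $T$, so the remaining instalments are worth at most $\mu\sum_{\tau=t}^{T-1}\delta^{\tau-t}=(1-q)\varepsilon$. Moreover, by \eqref{eq:margin},
\[
W_t-qW_T=(1-q)W_t+q(W_t-W_T)\ge(1-q)\big(g(a_t)+\varepsilon\big)-q\Omega .
\]
It follows that
\begin{equation}\label{eq:IC}
Y_t\ge(1-q)g(a_t)+qD\ge g(a_t)\ge0 .
\end{equation}

Suppose that player $i$ alone leaves the path at date $t$, by changing action or by withholding an instalment. Request no further payment at that date, and continue with an element of $\cX_t(s)$ that gives $i$ zero, where $s$ is the current vector of stakes. Proposition~\ref{prop:box}(ii) provides one: either $t\le T-L$, or all instalments have been paid and every stake is at least $D$. A change of action gains at most $g^i(a_t)$ and loses $Y^i_t$. Withholding yields $0$ in place of $Y^i_t$. By \eqref{eq:IC} neither is profitable. Unrequested payments are ignored and lost, so we have an equilibrium.

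Finally, a unit paid at $\tau\in I$ costs $\delta^{\tau-1}-\delta^{T-1}\le\delta^{T-T^*}-\delta^T$ in present value.
\end{proof}

For comparison, the proof of Theorem~3 in \citet{source} uses a deposit $\mu/2$ per period to fund a refund of at least $\delta^{1-M}/(1-\delta)$, where $\delta^M\le\mu/2$. Its threshold is thus at least $4\delta/((1-\delta)\mu^2)$, with $\mu$ measured over the Nash threat.

\subsection{A minmax folk theorem with deposits}

Let $\omega:=(1-\delta)/(1-\delta^T)=\delta/S_T$, so that $\omega U^i$ is the normalised payoff. Using \eqref{eq:S} for the upper bound,
\[
\max\{1-\delta,1/T\}\le\omega\le(1-\delta)+1/T .
\]
Let $P(\delta,T):=\omega\bigcup_d\cX_0(0)$ be the set of normalised equilibrium payoffs over all $d$ and $w$. Since deposits can be forfeited, its natural limit is
\[
V:=\{v\ge0: v\le u\text{ for some }u\in F\}.
\]
Distances are taken in the maximum norm.

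\begin{corollary}\label{cor:folk}
Suppose $\eta>0$. For all $\delta$ and $T$ we have $P(\delta,T)\subseteq V$, and every $v\in V$ lies within $(16n+26)\,\omega/\eta$ of $P(\delta,T)$.
\end{corollary}

\begin{proof}
A player secures zero by playing stage best replies and never paying. By \eqref{eq:feas}, deposits and refund together have non-positive present value. Hence $P(\delta,T)\subseteq V$.

Let $0\le v\le u\in F$ and $\lambda:=8D\omega/\eta$. If $\lambda>1$ the claim is trivial, as $P(\delta,T)$ is non-empty and $V\subseteq[0,1]$. Otherwise $\omega\le\eta/(8D)$. This gives $T>2$ and $\Lambda\ge1/(2\omega)$, so \eqref{eq:patience} holds and $\iota\le4D\omega$. The point $u':=(1-\lambda)u+\lambda u_*$ of $F$ satisfies $u'-\iota\ge(1-\lambda)v+4D\omega$.

Let $t\in\{1,2\}$ be the first bond date. The periods after $t$ have total weight $\zeta:=\omega\delta^{t-1}S_{T-t}\ge1-2\omega\ge1/2$. Lemma~\ref{lem:balance}, applied to $u'$, gives a solvent $b$ with
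\[
B_t(b)\ge(1-\lambda)S_{T-t}\,v+4D\omega S_{T-t}-2n\ge(1-\lambda)S_{T-t}\,v .
\]
By Proposition~\ref{prop:box}(i), $(1-\lambda)S_{T-t}\,v\in\cY_t(0)$. Precede this continuation by $t$ unconditional plays of a stage-game equilibrium $\alpha$. The normalised payoff is $(1-\zeta)r(\alpha)+\zeta(1-\lambda)v$. Its distance from $v$ is at most $2\omega+\lambda\le(8D+2)\omega/\eta$.
\end{proof}

The limits $\delta\to1$ and $T\to\infty$ may therefore be taken in any order. Section~\ref{ex:common} shows that the rate $\omega$ cannot be improved in general. For infinitely repeated games without deposits, \citet{ht} show that the tight rate of convergence under perfect monitoring is the slower $(1-\delta)^{1/2}$.

The equilibria in the corollary may forfeit deposits on the path. For $v\in F$ with $\Lambda\min_iv^i\ge4D$ this can be avoided. The sequence that Lemma~\ref{lem:balance} assigns to $v$ has $\Omega\le4n$ and margin $\Lambda\min_iv^i-2n-1$, so $\mu\ge\frac12\min_iv^i$. Theorem~\ref{thm:main} implements it with full refunds at every horizon $T\ge(40n+46)/\min_iv^i$.

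\subsection{Penal codes at every discount factor}

When \eqref{eq:patience} fails the minmax may be out of reach, but Nash reversion need not be the best threat. We use a version with a margin of the penal codes of \citet{abreu}. Fix a vector $\theta$. For a strategy profile $\sigma$ of $G^\infty_\delta$, let $\sigma|a$ be its continuation after the first-period profile $a$, and put
\[
W(\sigma):=\mathbb{E}_\sigma\sum_{\tau\ge1}\delta^\tau\big(r(a_\tau)-\theta\big).
\]
A non-empty set $\Sigma$ of strategy profiles is a \emph{penal code with threat $\theta$ and margin $\varepsilon>0$} if the following hold for every player $j$ and every $\sigma\in\Sigma$, where $\alpha$ is the first-period mixed profile of $\sigma$.
\begin{enumerate}
\item[(P1)] For each $a$ in the support of $\alpha$, we have $\sigma|a\in\Sigma$ and $W^j(\sigma|a)\ge\varepsilon$.
\item[(P2)] The quantity $\mathbb{E}_{a^{-j}\sim\alpha^{-j}}[r^j(a)+W^j(\sigma|a)]$ is the same for all $a^j$ in the support of $\alpha^j$, and is at least $c^j(\alpha)+\varepsilon$.
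\item[(P3)] Either $r^{j,\mathrm{NE}}\le\theta^j$, or some $\sigma(j)\in\Sigma$ has $W^j(\sigma(j))\le0$.
\end{enumerate}
For the tails of a pure sequence, (P1) and (P2) reduce to \eqref{eq:margin}. In particular the tails of any $\ba\in\mathcal A^*$ form a penal code with threat $r^{\mathrm{NE}}$. The next theorem therefore contains the implementability assertion of \citet[Theorem~3]{source}.

\begin{theorem}\label{thm:code}
Let $\delta\in(0,1)$, $\varepsilon>0$ and $f>0$. There is a threshold, depending only on $\delta$, $\varepsilon$ and $f$, such that the following holds for every $T$ above it. For every member $\sigma$ of a penal code with margin $\varepsilon$, some game $G^T_\delta(d,w)$ with all $d^i_t\le f$ has an equilibrium whose actions are distributed as in the first $T$ periods of $\sigma$.
\end{theorem}

\begin{proof}
Decrease $f$ so that $f\le(1-\delta)\varepsilon/2$. By (P2) and $c^j\ge0$,
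\begin{equation}\label{eq:Wlow}
W^j(\sigma)\ge\delta(\varepsilon-\theta^j)\qquad\text{for all }\sigma\in\Sigma .
\end{equation}
With (P3) this gives $\theta^j\ge0$, and (P1) gives $\theta^j\le\max r^j$. Hence $|r^j-\theta^j|\le1$ and $|W^j(\sigma)|\le\Lambda$. Within this proof the sets $\cX_t$ and $\cY_t$ are computed with stage payoffs $r-\theta$.

Put $\gamma:=\delta\varepsilon/2$, choose $M\ge1$ with $\delta^M\Lambda\le\gamma$, and let $T_0:=T-M$. A \emph{collection date} is a date $t<T_0$ with $T_0-t$ odd. Schedule $\delta f$ at collection dates and $f$ at all others. Let $J_t$ be the number of collection dates up to $t$, and $J:=J_{T_0}$. Take $T$ so large that
\begin{equation}\label{eq:J}
\delta fJ/2\ge4\Lambda\delta^{-M}.
\end{equation}

We keep a vector $\nu$ of non-negative integers that counts each player's missed collections. It is \emph{admissible at $t$} if $\sum_j\nu^j\le J_t$, as is the case when at most one player misses each collection. Let $\phi(\nu^j):=2\Lambda$ if $\nu^j\le J/2$ and $\phi(\nu^j):=-\gamma$ otherwise. Define
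\[
s^j_t(\nu):=\delta f(J_t-\nu^j),\qquad
\beta^j_t(\nu):=\delta^{T_0-t}\phi(\nu^j)-\delta f\sum_{\text{collection dates }\tau>t}\delta^{\tau-t}.
\]
Then $\beta^j_t$ is non-increasing in $\nu^j$, and
\begin{equation}\label{eq:beta}
\beta_t(\nu)-f\ge-\gamma-f/(1-\delta)\ge-\varepsilon .
\end{equation}
We show by backward induction on $t\le T_0$ that, for all $\sigma\in\Sigma$, $k\in N$ and $\nu$ admissible at $t$,
\begin{align}
W(\sigma)+\beta_t(\nu)&\in\cX_t(s_t(\nu)),\label{eq:c1}\\
W(\sigma)+\beta_t(\nu)-\delta fe_k&\in\cX_t(s_t(\nu))\quad\text{if $t$ is a collection date}.\label{eq:c2}
\end{align}
In \eqref{eq:c2}, player $k$ owes a fine $f$ at the next date.

Let $t=T_0$. From now on no payments are requested or refunded. A player $j$ with $\nu^j\le J/2$ receives the refund
\[
\delta^{-M}\Big(W^j(\sigma)+2\Lambda-\sum_{l=1}^M\delta^l\big(r^j(a_{T_0+l})-\theta^j\big)\Big).
\]
It lies in $[0,4\Lambda\delta^{-M}]$, so it is feasible by \eqref{eq:J}. This player then obtains $W^j(\sigma)+2\Lambda$ whatever actions are played, and is willing to follow any prescription. If all players are of this kind, they play $\sigma$.

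Otherwise, by admissibility, exactly one player $k$ has $\nu^k>J/2$. By \eqref{eq:Wlow} and the choice of $M$,
\[
-\theta^kS_M\le W^k(\sigma)-\gamma\le(\max r^k-\theta^k)S_M .
\]
The continuous function $c^k$ takes every value in $[0,\max r^k]$ on $\Delta$. So some $\alpha$ satisfies $(c^k(\alpha)-\theta^k)S_M=W^k(\sigma)-\gamma$. The others play $\alpha^{-k}$ in all remaining periods, while $k$ plays a best reply and receives no refund. This proves \eqref{eq:c1} at $T_0$, which is not a collection date.

Now assume both claims at $t\ge1$. Fix $\nu$ admissible at $t-1$, and write $s:=s_{t-1}(\nu)$ and $y:=\beta_{t-1}(\nu)/\delta$. We first show that
\begin{equation}\label{eq:y1}
W(\sigma)+y\in\cY_t(s)\qquad\text{for all }\sigma\in\Sigma .
\end{equation}
If $t$ is not a collection date, then $y=\beta_t(\nu)$ and $s=s_t(\nu)$, and we use \eqref{eq:c1} with no payments. If $t$ is a collection date, then $y=\beta_t(\nu)-\delta f$. Ask everyone to pay and continue with \eqref{eq:c1}. If $k$ alone withholds, continue with \eqref{eq:c2} for the same $\sigma$ and the admissible vector $\nu+e_k$. This gives $k$ at most $W^k(\sigma)+y^k$, so Lemma~\ref{lem:deposit} applies.

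By (P3), each player $j$ can be held to at most $\max\{0,y^j\}$ in $\cY_t(s)$, using either a fallback or \eqref{eq:y1} with $\sigma(j)$. When $t$ is not a collection date, these punishments also lie in $\cX_t(s)$. By \eqref{eq:beta} and $f\le\varepsilon$,
\begin{equation}\label{eq:pun}
\max\{0,y^j\}\le
\begin{cases}\varepsilon+y^j&\text{if $t$ is a collection date},\\ \varepsilon+y^j-f&\text{otherwise}.\end{cases}
\end{equation}
When $t$ is not a collection date we may therefore ask $k$ alone to pay, and Lemma~\ref{lem:deposit} gives
\begin{equation}\label{eq:y2}
W(\sigma)+y-fe_k\in\cY_t(s)\qquad\text{whenever }\sigma\in\Sigma\text{ and }W^k(\sigma)\ge\varepsilon .
\end{equation}

Given $\sigma\in\Sigma$, prescribe its first-period profile $\alpha$ at date $t$. After a profile $a$ in the support, continue with $W(\sigma|a)+y$. If $j$ alone leaves the support, punish $j$ as above. By (P2) and \eqref{eq:pun} this is an equilibrium. Its value at date $t-1$ is $W(\sigma)+\delta y$, which proves \eqref{eq:c1} at $t-1$. If $t-1$ is a collection date, then $t$ is not. By (P1) and \eqref{eq:y2} we may then continue with $W(\sigma|a)+y-fe_k$ instead. By (P2) and \eqref{eq:pun} this too is an equilibrium, which proves \eqref{eq:c2} at $t-1$.

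Take the equilibrium constructed for $t=0$ and $\nu=0$. On its path no collection is missed, so the actions follow $\sigma$ both before and after $T_0$.
\end{proof}

With public randomisation the margin costs almost nothing. For the next corollary only, suppose that each period opens with a uniform draw seen by the players and the intermediary. Conditions (P1) and (P2) are then imposed after each first-period draw, $W(\sigma)$ is evaluated before it, and the proof of Theorem~\ref{thm:code} applies draw by draw.

Let $E(\delta)$ be the set of normalised equilibrium payoffs of $G^\infty_\delta$ with this device, and let $\underline v^i(\delta)$ be the lowest payoff of $i$ in it. We use two standard facts \citep{aps,ms}. First, $E(\delta)$ is compact and convex. Second, it contains every bounded \emph{self-generating} set $Q$, meaning that each point of $Q$ is a Nash payoff of a one-shot game $a\mapsto(1-\delta)r(a)+\delta y(a)$ with all $y(a)$ in the convex hull of $Q$. Let $P_f(\delta,T)$ be the set of normalised equilibrium payoffs obtainable with the device and with deposits of at most $f$.

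\begin{corollary}\label{cor:device}
With public randomisation, the following holds for all but countably many $\delta$. Suppose each player has at least two distinct payoffs in $E(\delta)$. Then every sequence with a positive margin over $\underline v(\delta)$ is implementable at all large horizons. Moreover, in the Hausdorff distance,
\[
\lim_{f\to0}\ \limsup_{T\to\infty}\ \operatorname{dist}\big(P_f(\delta,T),E(\delta)\big)=0 .
\]
\end{corollary}

\begin{proof}
We adapt the monotonicity argument of \citet{aps}. Let $\delta'<\delta$ and $\lambda:=(1-\delta)/(1-\delta')$, and fix an equilibrium at $\delta'$ with payoff $u$. Modify every equilibrium at $\delta'$ as follows: after each period, with probability $1-\delta'/\delta$, forget the history and start the fixed equilibrium afresh. A payoff $v$ at $\delta'$ becomes $\lambda v+(1-\lambda)u$ at $\delta$. Put $\theta:=\lambda\underline v(\delta')+(1-\lambda)u$. If the original continuation payoff after a profile is $v'$, the modified continuation has
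\begin{equation}\label{eq:restart}
W=\frac{\delta'}{1-\delta'}\big(v'-\underline v(\delta')\big)+\frac{\delta-\delta'}{1-\delta'}\big(u-\underline v(\delta')\big).
\end{equation}
The first term is the value of $W$ at $\delta'$ with threat $\underline v(\delta')$, and the second is a constant. The modified profiles are thus equilibria at $\delta$, and taking $u=v$ shows $E(\delta')\subseteq E(\delta)$.

For each open ball with rational centre and radius, exclude the infimum of the discount factors at which $E$ meets the ball. At any remaining $\delta$, compactness gives $E(\delta')\to E(\delta)$ as $\delta'\uparrow\delta$. For $\delta'$ near $\delta$ each player then has two payoffs in $E(\delta')$. By convexity we can choose $u$ strictly above $\underline v(\delta')$ in every coordinate.

Equilibria at $\delta'$ satisfy (P1) and (P2) with threat $\underline v(\delta')$ and $\varepsilon=0$. By \eqref{eq:restart}, the modified equilibria and the public lotteries over them satisfy these conditions at $\delta$, with threat $\theta$ and a positive margin. The modified worst equilibria give (P3), so this is a penal code. As $\delta'\uparrow\delta$, its payoffs approach $E(\delta)$ and $\theta\to\underline v(\delta)$. A sequence with a positive margin over $\underline v(\delta)$ eventually has one over $\theta$, and its tails can be added to the code. Theorem~\ref{thm:code} gives the first claim. Since the deposits in that theorem can be as small as we like, it also shows that $P_f(\delta,T)$ comes uniformly close to all points of $E(\delta)$ as $T\to\infty$, for every $f>0$.

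Conversely, take equilibria with $f_l\to0$ and $T_l\to\infty$. Let $Q$ be the set of subsequential limits of $(1-\delta)$ times their continuation payoffs, evaluated just after the draw at some date $t$ that does not depend on $l$. Deposits and refunds contribute at most $f_l/(1-\delta)+\delta^{T_l-t}T_lf_l\to0$ to these payoffs, so $Q$ is bounded. After each action profile, the payoff from the next period on is a convex combination of $n+1$ payoffs evaluated after the next draw. Pass to a subsequence along which these payoffs, their weights and the current mixed actions converge. The incentive constraints pass to the limit, so $Q$ is self-generating. Limits of the initial payoffs lie in the convex hull of $Q$, and hence in $E(\delta)$.
\end{proof}

\section{Optimality of the threat and the horizon}\label{sec:optimal}

The bounds in this section hold for all discount factors, deposit schemes and refund rules. The first point is that large deposits cannot be raised early, however long the game.

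\begin{lemma}\label{lem:stake}
There are constants $\kappa_1,\kappa_2,\dots$, depending only on $\delta$, with the following property. Take an equilibrium of any $G^T_\delta(d,w)$, and a history ending just before the deposit stage of date $t$ along which player $i$ has followed their deposit rule. Then the continuation payoff $Y^i$ satisfies
\[
0\le Y^i\le\mathbb{E}\sum_{\tau=t+1}^T\delta^{\tau-t}r^i(a_\tau)+\delta^{T-t}\kappa_t .
\]
\end{lemma}

\begin{proof}
Let $s$ be the player's stake, $x$ the payment prescribed at date $t$, and $q:=\delta^{T-t}$. The player can secure zero, and later deposits have non-positive net value. Hence
\[
0\le Y^i\le\mathbb{E}\sum_{\tau=t+1}^T\delta^{\tau-t}r^i(a_\tau)-(1-q)x+qs .
\]
For $t<T$ this gives $x\le(\Lambda+s)/(1-\delta)$. By induction $s\le\kappa_t$, where $\kappa_1:=0$ and $\kappa_{t+1}:=\kappa_t+(\Lambda+\kappa_t)/(1-\delta)$.
\end{proof}

In an equilibrium that plays $a_1,\dots,a_T$, let $Y_t$ be the on-path continuation payoff just before the deposit stage of date $t$. A player can best reply to $a_t$ and secure zero afterwards, so
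\begin{equation}\label{eq:nec}
Y_t\ge g(a_t).
\end{equation}

\begin{proposition}\label{prop:nec}
If $\ba$ is implementable at infinitely many horizons, then \eqref{eq:margin} holds with $\theta=0$ and $\varepsilon=0$.
\end{proposition}

\begin{proof}
Combine \eqref{eq:nec} with Lemma~\ref{lem:stake}, and let $T\to\infty$ with $t$ fixed.
\end{proof}

The threat in Theorem~\ref{thm:main} is therefore the lowest possible. The next bound shows that the margin cannot simply be dropped, and that it governs the horizon.

\begin{proposition}\label{prop:horizon}
Let $a\in A$ and $\mu^i:=\delta r^i(a)-(1-\delta)g^i(a)$. If the constant sequence $(a,a,\dots)$ is implementable at horizon $T$, then $(T-1)\mu^i\ge g^i(a)$ for every $i$.
\end{proposition}

\begin{proof}
Drop the index $i$, and let $x_t$ be the on-path payments. For $t<T$ we have $x_t=\delta r(a)+\delta Y_{t+1}-Y_t$, and \eqref{eq:feas} gives $Y_T\le\sum_{t<T}x_t$. Summing over $t$ yields
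\[
Y_1\le(T-1)\delta r(a)-(1-\delta)\sum_{t=2}^TY_t .
\]
Now apply \eqref{eq:nec} to both sides.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that the horizon and the patience condition of Theorem~\ref{thm:main} have the right order. The second does the same for the rate in Corollary~\ref{cor:folk}. The third applies Theorem~\ref{thm:code} to impatient players.

\subsection{Costly punishment}

Let $y,z\in(0,1/2]$ and consider the following game, which is already normalised.
\[
\begin{array}{c|cc}
&\text{accept}&\text{block}\\\hline
\text{work}&y,\ z&0,\ z-1\\
\text{shirk}&1,\ 0&0,\ z-1
\end{array}
\]
Its unique equilibrium, (shirk, accept), gives player~1 their highest payoff. Hence $\mathcal A^*$ is empty at every discount factor. Take as target the constant play (work, accept). It has $\Omega=0$, and its per-period margin over the minmax is $\mu=\min\{y-(1-\delta),\delta z\}$.

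First let $z=1/2$ and $\Lambda\ge84$. Then $\eta\ge1/3$, condition \eqref{eq:patience} holds, and $\mu=y-(1-\delta)$. If $\mu\le0$, Proposition~\ref{prop:horizon} rules out every horizon. If $\mu>0$, it rules out all $T\le1/(2\mu)$, while Theorem~\ref{thm:main} implements the target at all $T\ge47/\mu$.

Next let $y=1/2$ and $\delta>1/2$, so that $\mu>0$ and $\eta=z$. Theorem~\ref{thm:main} applies when $\Lambda\eta\ge28$. We claim that the target is not implementable at any large horizon when $\Lambda\eta<1/2$.

Fix $M$ with $\delta^M<1/2$, and consider a history at a date $t\le M$ along which player~2 has conformed. By Lemma~\ref{lem:stake}, player~2's continuation payoff after any action profile lies in $[0,\Lambda z+\delta^{T-t}\kappa_t]$. For large $T$ this interval is shorter than $1/2$. Blocking costs at least $1-z\ge1/2$ in the current period, so player~2 accepts. By always shirking and never paying, player~1 then obtains at least $(1-\delta^M)/(1-\delta)$. The target gives at most $1/(2(1-\delta))$, which is less. For two players, condition \eqref{eq:patience} can therefore be weakened by at most a constant factor.

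\subsection{Common interests}\label{ex:common}

Three players each choose one of two actions. All receive $1$ if the choices agree and $0$ otherwise. The minmax is $0$, $\eta=1$ and $V=[0,1]^3$. In any mixed profile, two players put probability at least $1/2$ on the same action, so the third has $c^i\ge1/4$. \citet{fm86} deduce that every equilibrium of $G^\infty_\delta$ pays at least $1/4$.

Deposits remove this barrier. The play that agrees in exactly one period out of every five has a positive margin over the minmax for large $\delta$, and its payoff tends to $1/5$. Theorem~\ref{thm:main} implements it with full refunds, although it is not subgame perfect play of $G^\infty_\delta$.

The same observation, applied to the first period, shows that every point of $P(\delta,T)$ gives some player at least $\omega/4$. Since $0\in V$, the Hausdorff distance between $P(\delta,T)$ and $V$ lies between $\omega/4$ and $74\,\omega$ for all $\delta$ and $T$.

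\subsection{An impatient duopoly}

Consider the duopoly of \citet{abreu}, in its original units, with $\delta=3/5$ and so $\Lambda=3/2$.
\[
\begin{array}{c|ccc}
&\mathrm L&\mathrm M&\mathrm H\\\hline
\mathrm L&10,10&3,15&0,7\\
\mathrm M&15,3&7,7&-4,5\\
\mathrm H&7,0&5,-4&-15,-15
\end{array}
\]
The unique stage-game equilibrium pays $7$. Constant play of $(\mathrm L,\mathrm L)$ is not in $\mathcal A^*$, because $\Lambda(10-7)=4.5$ is below the deviation gain of $5$. Condition \eqref{eq:patience} also fails.

Use Abreu's punishment for player~1, namely $(\mathrm M,\mathrm H)$ once and then $(\mathrm L,\mathrm M)$ forever, and its mirror image for player~2. Each gives the punished player an average of $0.2$, so take $\theta=(0.2,0.2)$. Along a punishment, the left-hand side of \eqref{eq:margin} is $4.2$ for the punished player and $22.2$ for the other, against deviation gains of $4$ and at most $2$. Along the target it is $14.7$, against a gain of $5$. The tails of the three sequences form a penal code with a positive margin. Theorem~\ref{thm:code} therefore sustains $(\mathrm L,\mathrm L)$ at all large horizons, with arbitrarily small deposits.

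\section{Conclusion}\label{sec:conclusion}

Refundable deposits can enforce punishments as well as cooperation. Under the patience condition \eqref{eq:patience} they sustain every play with a positive margin over the minmax, and no play that violates the corresponding weak inequality survives at long horizons. At any discount factor they sustain every penal code with a positive margin.

The harsher threats have a price off the equilibrium path. Theorem~\ref{thm:main} requires players to be able to post a bond of $2n+3$ times their payoff range after a deviation. In both constructions a player may also lose part of their stake after someone else deviates, which the rule of \citet{source} avoids.

Some questions remain open. We have not characterised what large deposits can implement when \eqref{eq:patience} fails, nor which plays with zero margin are implementable. We also do not know whether the dependence of our constants on $n$, or the public randomisation in Corollary~\ref{cor:device}, can be removed.

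\begin{thebibliography}{99}
\small

\bibitem[Abreu(1988)]{abreu} Abreu, D. (1988). On the theory of infinitely repeated games with discounting. \emph{Econometrica}, 56, 383--396.

\bibitem[Abreu et~al.(1990)]{aps} Abreu, D., Pearce, D., and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58, 1041--1063.

\bibitem[Beno\^{\i}t and Krishna(1985)]{bk} Beno\^{\i}t, J.-P. and Krishna, V. (1985). Finitely repeated games. \emph{Econometrica}, 53, 905--922.

\bibitem[Deng(2014)]{deng} Deng, X. (2014). The security deposit for finitely repeated Prisoner's dilemma. arXiv:1401.1573.

\bibitem[Eswaran and Lewis(1986)]{el} Eswaran, M. and Lewis, T. (1986). Collusive behaviour in finite repeated games with bonding. \emph{Economics Letters}, 20, 213--216.

\bibitem[Friedman(1971)]{friedman} Friedman, J.~W. (1971). A non-cooperative equilibrium for supergames. \emph{Review of Economic Studies}, 38, 1--12.

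\bibitem[Fudenberg and Maskin(1986)]{fm86} Fudenberg, D. and Maskin, E. (1986). The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica}, 54, 533--554.

\bibitem[Fudenberg and Maskin(1990)]{fm90} Fudenberg, D. and Maskin, E. (1990). Nash and perfect equilibria of discounted repeated games. \emph{Journal of Economic Theory}, 51, 194--206.

\bibitem[Fudenberg and Maskin(1991)]{fm91} Fudenberg, D. and Maskin, E. (1991). On the dispensability of public randomization in discounted repeated games. \emph{Journal of Economic Theory}, 53, 428--438.

\bibitem[Goldl\"ucke and Kranz(2012)]{gk} Goldl\"ucke, S. and Kranz, S. (2012). Infinitely repeated games with public monitoring and monetary transfers. \emph{Journal of Economic Theory}, 147, 1191--1221.

\bibitem[Gossner(1995)]{gossner} Gossner, O. (1995). The folk theorem for finitely repeated games with mixed strategies. \emph{International Journal of Game Theory}, 24, 95--107.

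\bibitem[H\"orner and Takahashi(2016)]{ht} H\"orner, J. and Takahashi, S. (2016). How fast do equilibrium payoff sets converge in repeated games? \emph{Journal of Economic Theory}, 165, 332--359.

\bibitem[Kandori(1992)]{kandori} Kandori, M. (1992). Repeated games played by overlapping generations of players. \emph{Review of Economic Studies}, 59, 81--92.

\bibitem[Levin(2003)]{levin} Levin, J. (2003). Relational incentive contracts. \emph{American Economic Review}, 93, 835--857.

\bibitem[Mailath and Samuelson(2006)]{ms} Mailath, G.~J. and Samuelson, L. (2006). \emph{Repeated Games and Reputations}. Oxford University Press.

\bibitem[Matsushima(2002)]{matsushima} Matsushima, H. (2002). Finitely repeated games with small side payments. Discussion Paper CIRJE-F-179, University of Tokyo.

\bibitem[Salizzoni et~al.(2026)]{source} Salizzoni, G., Mergoni Cecchelli, D., Plumb, E., Kamgarpour, M., and Ashkenazi-Golan, G. (2026). Refundable deposits: How to restore cooperation in finitely repeated games. arXiv:2608.27536.

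\bibitem[Smith(1995)]{smith} Smith, L. (1995). Necessary and sufficient conditions for the perfect finite horizon folk theorem. \emph{Econometrica}, 63, 425--430.

\bibitem[Sorin(1986)]{sorin} Sorin, S. (1986). On repeated games with complete information. \emph{Mathematics of Operations Research}, 11, 147--160.

\bibitem[Tijdeman(1980)]{tijdeman} Tijdeman, R. (1980). The chairman assignment problem. \emph{Discrete Mathematics}, 32, 323--330.

\end{thebibliography}

\end{document}
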